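# OPTIMAL RELAXATION METHODS FOR AUGMENTED SYSTEMS WITH ERRORS IN THE INNER SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much errors in the inner solves, such as those of low precision arithmetic, slow down the iterative solution of augmented systems in the worst case. Let $\kappa$ bound the condition number of the Schur complement preconditioned by $Q$. The solves with the leading block and with $Q$ may have arbitrary relative errors of size $\delta<1$ and $\varepsilon<1$ in the energy norms, while all other operations are exact. For linear-span methods that use $Q$ only through solves, the optimum convergence factor is found exactly. For fixed $\delta$ and $\varepsilon$ it corresponds to order $\kappa^{\pi/(2\pi-2\arcsin\varepsilon)}$ steps per digit, and a symmetric relaxation method with memory attains this order. The SOR-like and ISSOR methods need at least order $\varepsilon\kappa$ steps, and the flexible conjugate gradient method at least order $\varepsilon^2\kappa$. If products with $Q$ are allowed, a compensated SOR method restores the order $\sqrt\kappa$.

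*2020 Mathematics Subject Classification.* 65F10, 65G50.

*Key words and phrases.* Augmented system, SOR-like, ISSOR, rounding error, inexact preconditioning, optimum convergence factor.

## 1. Introduction

We are concerned with the augmented system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}$$

with a symmetric positive definite $A\in\mathbb R^{m\times m}$ and a matrix $B\in\mathbb R^{m\times n}$ of rank $n$. Such systems arise from mixed finite elements, least squares and constrained minimization. Let $Q$ be a symmetric positive definite approximation of $S=B^TA^{-1}B$, scaled so that the eigenvalues $\mu$ of $Q^{-1}S$ lie in $[1/\kappa,1]$, where $\kappa>1$ is known.

The SOR-like [10], GSOR [1], SSOR [5] and MSSOR [22] methods all have the form

$$\begin{aligned}x'&=(1-\omega_1)x_k+\omega_1A^{-1}(b-By_k),\\ y_{k+1}&=y_k+\tau Q^{-1}(B^Tx'-q),\\ x_{k+1}&=(1-\omega_2)x'+\omega_2A^{-1}(b-By_{k+1}).\end{aligned}\tag{1.2}$$

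So does the ISSOR method of Salkuyeh, Shamsi and Sadeghi [19], with $\omega_1=\frac{2\omega}{2+\omega}$, $\omega_2=\frac{2\omega}{2-\omega}$ and $\tau=\frac{4\omega}{2-\omega}$. In exact arithmetic the best factor in this family is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$; see [1, 16]. In one experiment of [19], the method with the smallest reported spectral radius needed the most iterations, and the authors suspected rounding errors. That experiment has a simpler explanation (Example 3), but it raises a general question. How much of the acceleration survives errors in the solves, and which method retains the most?

We replace $A^{-1}$ and $Q^{-1}$ by solvers $\Phi_A$ and $\Phi_Q$. We assume only that every call satisfies

$$\|\Phi_A(r)-A^{-1}r\|_A\le\delta\|A^{-1}r\|_A,\qquad \|\Phi_Q(r)-Q^{-1}r\|_Q\le\varepsilon\|Q^{-1}r\|_Q,\tag{1.3}$$

with known $\delta,\varepsilon\in(0,1)$. The errors may be nonlinear and may change from call to call. This covers inner iterations with a fixed tolerance. It also covers a floating point solve with relative backward error $u$, for which one can take $\varepsilon=u\,\mathrm{cond}(Q)/(1-u\,\mathrm{cond}(Q))$ if $u\,\mathrm{cond}(Q)<1/2$. Except in Remark 1, all other operations are exact.

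All iterations start from zero. Let $(x^*,y^*)$ solve (1.1), and put

$$E_k^2=\|x_k-x^*\|_A^2+\|y_k-y^*\|_S^2.$$

One *step* contains one call of $\Phi_Q$. A method *converges with factor* $\rho<1$ if $E_k\le C\rho^kE_0$, with one constant $C$ for all systems as above and all solvers satisfying (1.3). We call

$$\mathcal N(\rho)=\frac{1+\rho}{1-\rho}$$

its *index*. When the index is large, one digit asymptotically costs about $1.15\,\mathcal N$ steps. With exact solves the optimum index is $\sqrt\kappa$.

Classical rounding error analysis of relaxation [17], [12, Chapter 17] mainly concerns the limiting accuracy. Inexact Uzawa methods were studied by Elman and Golub [7] and by Bramble, Pasciak and Vassilev [3], with bounds of order $\kappa$. Golub and Overton [9] analyzed the inexact Chebyshev and second order Richardson methods. Golub and Ye [11] and Notay [18] analyzed flexible conjugate gradients (CG), and related estimates for momentum methods are in [8, 15]. To our knowledge, these bounds keep the order $\sqrt\kappa$ only if $\varepsilon$ decreases like a power of $\kappa$. Knyazev and Lashuk [14] showed that flexible CG can be as slow as steepest descent, using preconditioners that need not be close to one another.

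Our main result concerns linear-span methods which, like (1.2), use $Q$ only through solves (Definition 1). Their optimum factor $\rho_*$ is given exactly by a conformal map, and

$$\kappa^\gamma\le\mathcal N(\rho_*)\le C(\varepsilon)\,\kappa^\gamma,\qquad \gamma=\frac{\pi}{2\pi-2\arcsin\varepsilon}.\tag{1.4}$$

Here $C(\varepsilon)$ stays bounded as $\varepsilon\to0$. Thus the accuracy of the $Q$-solves determines the exponent of $\kappa$, while that of the $A$-solves has no effect on it. For instance, $\varepsilon=1/2$ gives $\gamma=3/5$. In contrast, (1.2) and flexible CG have worst-case index at least of order $\kappa$ for every fixed $\varepsilon>0$. We also show that products with $Q$ bring the exponent back to $1/2$.

Several tools are borrowed. Conformal maps give optimal iterations for a fixed nonsymmetric matrix [6], and a control-theoretic treatment of the error-free case is in [21]. We use the small gain argument of Zames [23] with exponential weights, as in [8, 15]. The fractional power in Theorem 4 follows Bode's design for a constant phase margin [2].

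Section 2 introduces two methods and studies their convergence. Section 3 determines the optimum factor and proves (1.4). Section 4 compares the known methods on explicit examples, and Section 5 concludes the paper.

## 2. The relaxation methods

In the proofs we pass to the variables $A^{1/2}x$ and $Q^{1/2}y$. Then $A=I$, $Q=I$ and $S=B^TB$, the singular values of $B$ are the numbers $\sqrt\mu$, and the norms in (1.3) are Euclidean. Note that $j$ steps of iterative refinement, using products with $A$, replace $\delta$ by $\delta^j$.

The first method applies the same weighted sum over the past before and after the solve with $Q$. This symmetry balances the two ways in which the errors of the solvers feed each other.

**Algorithm 1: The symmetric relaxation method with memory**

1. Choose a real power series $P(z)=\sum_{j\ge0}p_jz^j$, and set $x_0=0$, $y_0=0$.
2. For $k=0,1,2,\dots$, Do
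$$\begin{aligned}x_{k+1}&=x_k+\Phi_A(b-Ax_k-By_k),& r_k&=B^Tx_{k+1}-q,\\ d_k&=\Phi_Q\Big(\sum_{j=0}^kp_jr_{k-j}\Big),& y_{k+1}&=y_k+\sum_{j=0}^kp_jd_{k-j}.\end{aligned}$$
3. EndDo

For $0<\rho<1$ and a vector sequence $v$, we write

$$R=\frac1\rho,\qquad \hat v(z)=\sum_{k\ge0}v_kz^k,\qquad |v|_K^2=\sum_{k=0}^KR^{2k}\|v_k\|^2.$$

Identities between such series are formal. We also put $s=(1-z)/z$ and $t=|s|$.

**Lemma 1.** *Let the matrix function $H$ be analytic for $|z|\le R$, with $\|H(z)\|\le\chi$ on $|z|=R$. If $\hat v=H\hat e$, then $|v|_K\le\chi|e|_K$ for every $K$.*

**Proof.** Replacing $e_k$ by zero for $k>K$ does not change $v_0,\dots,v_K$. Now apply Parseval's identity on $|z|=R$. □

**Theorem 1.** *Let $\delta<\rho<1$ and $\delta'=\delta/(\rho-\delta)$. Let $P$ be analytic for $|z|\le R$, and put*

$$L=\mu P^2/s,\qquad D=1-z+\mu zP^2=(1-z)(1+L).$$

*Suppose that, for all $\mu\in[1/\kappa,1]$, the function $D$ has no zero in $|z|\le R$ and*

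$$\frac1{|1+L|}\left\|\begin{pmatrix}\varepsilon|L|&\sqrt{\varepsilon\delta't|L|}\\ \sqrt{\varepsilon\delta't|L|}&\delta't|L|\end{pmatrix}\right\|\le\chi<1\qquad(|z|=R).\tag{2.1}$$

*Then Algorithm 1 converges with factor $\rho$. The constant $C$ is bounded by a polynomial in $\kappa$, $R$, $\delta'$, $1/(1-\chi)$ and the maxima of $|P|$ and $1/|D|$.*

**Proof.** Put

$$\tilde y_k=y_k-y^*,\quad a_k=x_{k+1}-(b-By_k),\quad v_k=B(y_{k+1}-y_k),\quad \hat w=P\hat r,\quad e_k=d_k-w_k.$$

The argument of $\Phi_A$ is $-(a_{k-1}+v_{k-1})$ for $k\ge1$. For $k=0$ it is $b$, and $\|b\|\le2E_0$. Hence (1.3) gives $|a|_K\le\delta R(|a|_K+|v|_K)+2\delta E_0$, and we have

$$|a|_K\le\delta'(|v|_K+2E_0),\qquad |e|_K\le\varepsilon|w|_K.\tag{2.2}$$

Moreover, $x_{k+1}-x^*=a_k-B\tilde y_k$ and $r_k=B^Ta_k-S\tilde y_k$. Let $D_S$ be $D$ with $S$ in place of $\mu$, and let $J=(1-z)D_S^{-1}$. The update of $y$ reads $(1-z)\hat{\tilde y}=\tilde y_0+zP(\hat w+\hat e)$. Therefore

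$$\hat{\tilde y}=D_S^{-1}\big(\tilde y_0+zP\hat e+zP^2B^T\hat a\big).\tag{2.3}$$

With $\hat u=PD_S^{-1}S\tilde y_0$, it follows that

$$\hat w=(J-I)\hat e+PJB^T\hat a-\hat u,\qquad \hat v=PBJ\hat e+P^2BJB^T\hat a-PB\hat u.$$

Take $\iota=(e/\sqrt\varepsilon,\,a/\sqrt{\delta'})$ as input and $o=(\sqrt\varepsilon\,w,\,\sqrt{\delta'}\,v)$ as output. The singular value decomposition of $B$ splits the map from $\iota$ to $o$ into a zero block and $2\times2$ blocks. Since $\mu|P|^2=t|L|$, the moduli of their entries are those displayed in (2.1). Lemma 1 and (2.2) give

$$|o|_K\le\chi|\iota|_K+C_1E_0,\qquad |\iota|_K\le|o|_K+2\sqrt{\delta'}E_0,$$

where $C_1$ accounts for $\hat u$ and we have used $\|\tilde y_0\|\le\sqrt\kappa E_0$. Thus $|\iota|_K\le C_2E_0$ for all $K$. By (2.3) and Lemma 1, $|\tilde y|_K$ has a bound of the same kind, and so does the error in $x$. Each constant has the stated dependence. □

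If products with $Q$ are available, the error of a solve can be measured and carried into the next step, as in compensated summation [13]. We combine this with a small extrapolation of the type used in [4].

**Algorithm 2: The compensated SOR method**

1. Choose $\omega,\tau,\nu$, and set $x_0=f_0=0$, $y_{-1}=y_0=g_0=0$.
2. For $k=0,1,2,\dots$, Do
$$\begin{aligned}f_{k+1}&=(1-\omega)f_k+\omega\{b-B[y_k+\nu(y_k-y_{k-1})]\},\\ x_{k+1}&=x_k+\Phi_A(f_{k+1}-Ax_k),\\ g_{k+1}&=g_k+\tau(B^Tx_{k+1}-q),\\ y_{k+1}&=y_k+\Phi_Q(g_{k+1}-Qy_k).\end{aligned}$$
3. EndDo

With exact solves and $\nu=0$, this is the GSOR method.

**Theorem 2.** *Let $\kappa\ge9$, $0<\nu\le1/100$ and $\delta,\varepsilon\le\frac12\nu^{3/2}$. Define $\rho$, $\omega$ and $\tau$ by*

$$\mathcal N(\rho)=(1+10\nu)\sqrt\kappa,\qquad \omega=1-\rho^2,\qquad \tau=\sqrt\kappa.$$

*Then Algorithm 2 converges with factor $\rho$, and $C$ is bounded by a polynomial in $\kappa/\nu$.*

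**Proof.** Put $\ell=1+10\nu$, $M=\omega\tau\mu$ and $N(z)=1+\nu(1-z)$. Then $R\le2$ and

$$\ell(1-\rho)^2\le M\le(1+\rho)^2/\ell,\qquad |N-1|\le3\nu\quad(|z|\le R).\tag{2.4}$$

Let $a_k=x_k-f_k$, $e_k=y_k-g_k$, $v_k=f_k-f_{k-1}$ and $w_k=g_k-g_{k-1}$, with $v_0=0$ and $w_0=0$. By (1.3), $\|a_{k+1}\|\le\delta(\|a_k\|+\|v_{k+1}\|)$, and similarly for $e$. Hence

$$|a|_K\le\tfrac35\nu^{3/2}|v|_K,\qquad |e|_K\le\tfrac35\nu^{3/2}|w|_K.\tag{2.5}$$

By linearity, $(f,g)$ is the sum of the exact iterates and a response $(f',g')$ to $(a,e)$, where

$$\hat f'=-\frac{\omega zN}{1-\rho^2z}B(\hat g'+\hat e),\qquad \hat g'=\frac{\tau}{1-z}B^T(\hat f'+\hat a).\tag{2.6}$$

For the singular value $\sqrt\mu$, the solution of (2.6) has the denominator $D=(1-z)(1-\rho^2z)+MzN$. Its reversed polynomial is

$$(\lambda-1)(\lambda-\rho^2)+M[(1+\nu)\lambda-\nu].$$

The constant term of this polynomial lies in $(0,\rho^2)$, and by (2.4) its values at $\pm\rho$ are positive. So both roots have modulus less than $\rho$ (see [19, Lemma 1]), and $D\ne0$ for $|z|\le R$.

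Now let $z=Re^{i\phi}$ and $X=t^2/M$. Then

$$(1-z)(1-\rho^2z)=-zt^2,\qquad |1-z|=Rt\le3,\qquad |1-\rho^2z|=t.$$

Divide $f,a,v$ by $R\sqrt\omega$ and $g,e,w$ by $\sqrt\tau$. This preserves (2.5). Solving (2.6), we find that the entries of the map from $(a,e)$ to $(v,w)$ have the moduli

$$\frac{Rt}{|X-N|}\begin{pmatrix}|N|&|N|\sqrt X\\ \sqrt X&|N|\end{pmatrix}.$$

The norm of this map is therefore at most

$$\Gamma=\frac{1.03\,Rt\,(1+\sqrt X)}{|X-N|}.$$

If $|X-1|\ge4\nu$, then $|X-N|\ge|X-1|/4$ and $|\sqrt X-1|\ge1.9\nu$. Hence $\Gamma\le7/\nu\le\nu^{-3/2}$.

If $|X-1|<4\nu$, put $U=(1-\rho)^2/t^2$ and $V=t^2/(1+\rho)^2$. By (2.4), both are at most $1/(1+5\nu)$. Also $UV\le1/9$, so one of them is at most $1/3$. Thus $(1-U)(1-V)\ge3\nu$. From $t^2=1-2\rho\cos\phi+\rho^2$ we get

$$4\rho^2\sin^2\phi=t^2(1+\rho)^2(1-U)(1-V)\ge12\nu\rho^2t^2.$$

Consequently $|X-N|\ge\nu R|\sin\phi|\ge\sqrt3\,\nu^{3/2}Rt$.

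In both cases $\Gamma\le\frac54\nu^{-3/2}$, and the product of this bound with the constant in (2.5) is $3/4$. The same estimates bound $1/|D|=1/(RM|X-N|)$ by a polynomial in $\kappa/\nu$. The errors and increments of the exact iterates have generating functions with denominator $D$, or $1-\rho^2z$ on the null space of $B^T$. Lemma 1 now gives

$$|(a,e)|_K\le\tfrac34|(a,e)|_K+C_1E_0.$$

This bounds $(a,e)$ uniformly in $K$. Applying Lemma 1 to (2.6), and using $x=f+a$ and $y=g+e$, completes the proof. □

For example, errors $\delta,\varepsilon\le5\cdot10^{-4}$ raise the index by at most ten percent, however large $\kappa$ is. For arbitrary $\delta,\varepsilon<1$, a number of refinement steps independent of $\kappa$ reaches this accuracy. So $O(\sqrt\kappa)$ solves per digit suffice when products with $Q$ are allowed.

**Remark 1.** Suppose that every vector formed in Algorithm 2 also has an error of norm at most $\eta$ in the normalized variables, as happens in working precision. This adds to (2.5), and to the recurrences behind (2.6), sequences whose $|\cdot|_K$-norms are $O(\eta R^K/\sqrt{1-\rho^2})$. The denominators do not change. The proof then gives $E_k\le C(\rho^kE_0+\eta)$, with $C$ polynomial in $\kappa/\nu$. Such errors limit the final accuracy but do not change the factor.

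## 3. Determination of the optimum convergence factor

We first specify the competing methods.

**Definition 1.** A *linear-span method* keeps two families $\mathcal X,\mathcal Y$ of unknowns and two families $\mathcal X',\mathcal Y'$ of right-hand sides. Initially they contain only the zero vectors, $b\in\mathcal X'$ and $q\in\mathcal Y'$. The method may form real linear combinations within a family, with coefficients chosen in any way. It may also apply

$$A:\mathcal X\to\mathcal X',\quad B:\mathcal Y\to\mathcal X',\quad B^T:\mathcal X\to\mathcal Y',\quad \Phi_A:\mathcal X'\to\mathcal X,\quad \Phi_Q:\mathcal Y'\to\mathcal Y.$$

The iterate $(x_k,y_k)\in\mathcal X\times\mathcal Y$ is formed after at most $k$ calls of $\Phi_Q$. The other operations are not counted.

This class contains (1.2), Algorithm 1 and flexible CG on the Schur complement. It also contains flexible GMRES for (1.1) with block diagonal or block triangular preconditioners built from the two solvers. It does not contain Algorithm 2, which multiplies by $Q$.

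Put

$$\theta=\arcsin\varepsilon,\qquad \beta=1-\frac{2\theta}\pi,\qquad \gamma=\frac1{1+\beta},\qquad \Sigma=\bigcup_{1/\kappa\le\mu\le1}\{\zeta\in\mathbb C:|\zeta-\mu|\le\varepsilon\mu\}.$$

The set $\Sigma$ is compact and convex, and $0\notin\Sigma$. Let $\psi$ map the unit disc conformally onto the complement of $\Sigma$ in the extended plane, with $\psi(0)=\infty$. After a rotation of the disc, $\psi$ vanishes at a point $\rho_*\in(0,1)$.

**Theorem 3.** *The infimum of the convergence factors of linear-span methods is $\rho_*$. More precisely:*

*(a) For every $k$ there are a system and solvers satisfying (1.3) for which every linear-span method has $E_k\ge\rho_*^kE_0>0$.*

*(b) Let $P(z)^2=-s/\psi(\rho_*z)$. For every $\rho\in(\rho_*,1)$, Algorithm 1 converges with factor $\rho$, provided each $A$-solve is refined a sufficiently large fixed number of times, depending on $\rho,\kappa,\delta,\varepsilon$.*

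*(c) $\mathcal N(\rho_*)\ge\kappa^\gamma$.*

**Proof.** (a) The map $\psi$ extends continuously to the unit circle. Let $\varphi$ be a polynomial of degree at most $k$ with $\varphi(0)=1$. Then $w^k\varphi(\psi(w))$ is analytic in the disc and equals $\rho_*^k$ at $w=\rho_*$. By subharmonicity,

$$\rho_*^{2k}\le\int|\varphi|^2\,d\sigma,$$

where $\sigma$ is the image under $\psi$ of the Poisson measure at $\rho_*$. All these integrands lie in one finite dimensional space of continuous functions. By Carathéodory's theorem, we may replace $\sigma$ by a probability measure with finitely many atoms $\zeta_1,\dots,\zeta_l\in\Sigma$, of masses $\sigma_i$. Write $\zeta_i=\mu_in_i$ with $\mu_i\in[1/\kappa,1]$ and $|n_i-1|\le\varepsilon$.

Identify $\mathbb R^{2l}$ with $\mathbb C^l$, and take

$$A=Q=\Phi_A=I,\quad B=\operatorname{diag}(\sqrt{\mu_i}),\quad \Phi_Q=\operatorname{diag}(n_i),\quad x^*=0,\quad y_i^*=\sqrt{\sigma_i/\mu_i}.$$

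Then (1.3) holds, $b=By^*$, $q=0$ and $E_0=1$. Put $Z=\Phi_QS$. Let $\mathcal K_j$ be the real span of $Zy^*,\dots,Z^jy^*$, and let $\mathcal K_j^+=\mathcal K_j+\mathbb Ry^*$. By induction, after $j$ calls of $\Phi_Q$,

$$\mathcal Y\subset\mathcal K_j,\qquad \mathcal X,\mathcal X'\subset B\mathcal K_j^+,\qquad \mathcal Y'\subset S\mathcal K_j^+.$$

Hence $y^*-y_k=\varphi(Z)y^*$ for some $\varphi$ as above, and

$$E_k^2\ge\sum_i\sigma_i|\varphi(\zeta_i)|^2\ge\rho_*^{2k}.$$

(b) The function $-s/\psi(\rho_*z)$ has removable singularities at $0$ and $1$, and no zeros in $|z|<1/\rho_*$. By symmetry $\psi$ is real on the real axis, and it is negative on $(0,\rho_*)$. So the square root $P$ is analytic and has real coefficients.

In Theorem 1 we have $L=-\mu/\psi$ and $D=(1-z)(\psi-\mu)/\psi$, with $\psi$ evaluated at $\rho_*z$. Thus $D$ has no zeros. Since $\psi\notin\Sigma$,

$$\frac{\varepsilon|L|}{|1+L|}=\frac{\varepsilon\mu}{|\psi-\mu|}<1.$$

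By compactness, (2.1) holds when $\delta'$ is small enough, and refinement achieves this.

(c) Let $\Lambda$ be the closed lens on which

$$\Big|\arg\frac{\zeta-1/\kappa}{1-\zeta}\Big|\le\theta.$$

A point $\zeta\in\Lambda$ satisfies $|\arg\zeta|\le\theta$ and lies in the disc with diameter $[1/\kappa,1]$. Hence $\mu=|\zeta|^2/\operatorname{Re}\zeta$ belongs to $[1/\kappa,1]$, and $|\zeta-\mu|=\mu|\sin\arg\zeta|\le\varepsilon\mu$. Thus $\Lambda\subset\Sigma$.

Because $\gamma(\pi-\theta)=\pi/2$, the function

$$W(\zeta)=\Big(\frac{1/\kappa-\zeta}{1-\zeta}\Big)^\gamma$$

is analytic with positive real part outside $\Lambda$. Also $W(\infty)=1$ and $W(0)=\kappa^{-\gamma}$. Schwarz's lemma, applied to $\frac{1-W}{1+W}\circ\psi$ at $\rho_*$, gives $\rho_*\ge(\kappa^\gamma-1)/(\kappa^\gamma+1)$. □

The solver in (a) is linear. So, for the best method, arbitrary varying errors are exactly as harmful as a fixed nonsymmetric perturbation of the same size.

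The next theorem gives explicit weights. They need only a bounded number of $A$-solves per step and can be implemented with little storage. Put

$$\alpha=\frac{16}\beta,\quad \tau=\frac1{72\alpha^2},\quad \omega=\Big(\frac{\tau\beta^2}{16\kappa}\Big)^\gamma,\quad \xi=\frac{\omega+s}{1+\alpha s},\quad P_0=\sqrt\tau\,\xi^{-\beta/2}.$$

**Theorem 4.** *Let $\delta\le\beta/6$. Algorithm 1 with $P=P_0$ converges with the factor $\rho=1-\omega/\alpha$, for which*

$$\mathcal N(\rho)\le10^7\beta^{-5}\kappa^\gamma.$$

*The constant $C$ is bounded by a polynomial in $\kappa/\beta$. The same conclusions hold for a rational $P$ that requires $O(\beta^{-1}\log^2(2\kappa/\beta))$ stored vectors, and as many vector operations per step.*

**Proof.** Put $\eta=\omega/\alpha$. The bound on the index follows from $\mathcal N(\rho)\le2/\eta$. Since $\gamma\ge1/2$, we have $\omega\le1/(32\alpha)$. We may take $\delta=\beta/6$, and then $\beta/6\le\delta'\le\beta/4$.

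As a function of $z$,

$$\xi=\frac{1-(1-\omega)z}{\alpha-(\alpha-1)z}.$$

It maps $|z|\le R$ onto the disc whose real diameter has the endpoints $\xi(\pm R)\in[\omega/2,1]$. So $P_0$ is analytic there. We prove the theorem for every real analytic $P$ with

$$P^2=P_0^2e^{G},\qquad |G|\le\omega\quad(|z|\le R).\tag{3.1}$$

Bounding the matrix in (2.1) entrywise by a matrix of rank one, we see that the left side of (2.1) is at most

$$\Gamma=(\varepsilon+\delta't)\,\frac{\max(|L|,|L|^{1/2})}{|1+L|}.$$

We divide the disc $|z|\le R$, that is, the region $|1+s|\ge1-\eta$, into three parts.

*Case 1: $t\le\omega$.* Here $|\xi|\le4\omega$, so

$$|L|\ge\frac{\tau}{8\kappa\omega^{1+\beta}}=\frac2{\beta^2}.$$

Thus $D\neq0$ for $z\ne1$, and $D(1)=\mu P(1)^2\ne0$. Since $\varepsilon=\cos(\beta\pi/2)\le1-\beta^2$,

$$\Gamma\le\frac{1-3\beta^2/4}{1-\beta^2/2}\le1-\frac{\beta^2}4.$$

*Case 2: $t\ge1/\alpha$.* Here $|1/\xi|\le4\alpha$, so $|L|\le8\tau\alpha^2=1/9$ and $D\ne0$. On the circle $|z|=R$ we have $t\le2$, and therefore $\Gamma\le\frac32\cdot\frac38$.

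*Case 3: $\omega\le t\le1/\alpha$.* By symmetry, let $\phi=\arg s\in[0,\pi]$. From $|1+s|\ge1-\eta$ we obtain $-\cos\phi\le\eta/t+t/2\le3/32$. Hence

$$\phi\le\frac\pi2+\frac\pi2\Big(\frac\eta t+\frac t2\Big)\le\frac{2\pi}3.$$

The argument of $P_0^2/s$ is $-\Psi$, where $\Psi=\phi+\beta\arg\xi$ and

$$0\le\arg\xi=\phi-\arg(1+\omega/\bar s)-\arg(1+\alpha s)\le\phi-\frac{\sin\phi}2\Big(\frac\omega t+\alpha t\Big).$$

Here we used $\arg(1+\zeta)\ge\frac12\operatorname{Im}\zeta$ for $|\zeta|\le1$ and $\operatorname{Im}\zeta\ge0$.

Recall that $(1+\beta)\pi/2=\pi-\theta$. If $\phi\le\pi/3$, then $\Psi\le\pi-\theta-\pi/6\le\pi-\theta-2t$. Otherwise $\sin\phi\ge1/2$, and

$$\Psi\le\pi-\theta+\pi\Big(\frac\eta t+\frac t2\Big)-4\Big(\frac\eta t+t\Big)\le\pi-\theta-2t.$$

Together with (3.1), this gives $|\arg L|\le\pi-\theta-t$. As $\theta+t\le\pi/2-\beta\pi/4$, it follows that

$$\frac{|1+L|}{\max(1,|L|)}\ge\sin(\theta+t)\ge\varepsilon+t\cos(\theta+t)\ge\varepsilon+\frac{\beta t}2.$$

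Thus $D\ne0$ and $\Gamma\le1-\beta t/4$.

Theorem 1 now applies with $\chi=1-\beta\omega/4$. On the circle we have $t\ge\eta$, so (2.1) gives $|L/(1+L)|\le1/(\delta'\eta)$. Hence $1/|D|\le\eta^{-1}(1+1/(\delta'\eta))$. Also $|P|^2\le4/\omega$. This proves the bound on $C$.

It remains to find a rational $P$ satisfying (3.1). We start from

$$\xi^{-\beta/2}=\frac{\sin(\pi\beta/2)}\pi\int_{-\infty}^\infty\frac{e^{(1-\beta/2)u}}{\xi+e^u}\,du.$$

In the strip $|\operatorname{Im}u|\le\pi/4$ we have $|\xi+e^u|\ge(|\xi|+|e^u|)/3$. By [20, Theorem 5.1], the trapezoidal rule with spacing $h$ has error at most $2I/(e^{\pi^2/(2h)}-1)$, where $I$ bounds the integrals of the modulus along horizontal lines in this strip. Here the relative error is therefore at most $6/(e^{\pi^2/(2h)}-1)$.

Discarding the nodes with $|u|>T$ adds a relative error $O(e^{-\beta T/2}+e^{-T/2}/\omega)$. Taking $1/h=O(\log(1/\omega))$ and $T=O(\beta^{-1}\log(1/\omega))$ makes the total at most $\omega/4$, which implies (3.1). Each remaining term is a Möbius function of $z$. Convolution with it is a first order recurrence, which needs a bounded number of stored vectors. □

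**Corollary 1.** *For all $\delta,\varepsilon\in(0,1)$, the bounds (1.4) hold with $C(\varepsilon)=10^7\beta^{-5}$. The upper bound is achieved with a number of $A$-solves per step that is independent of $\kappa$. If $\kappa\to\infty$ and $\varepsilon=\varepsilon(\kappa)$, then linear-span methods can achieve index $O(\sqrt\kappa)$ if and only if $\varepsilon=O(1/\log\kappa)$.*

**Proof.** Refine $\Phi_A$ until $\delta^j\le\beta/6$, and combine Theorems 3 and 4. For the last assertion, note that $\gamma-\frac12=\frac{\theta}{2(\pi-\theta)}$ lies between $\varepsilon/(2\pi)$ and $\varepsilon/2$. □

The proof of Theorem 3(a), (c) also applies to exact solves, with $\Sigma=[1/\kappa,1]$. In that case products with $Q$ do not enlarge the spaces in the induction. So the classical lower bound $\sqrt\kappa$ holds even when these products are allowed, and Theorem 2 is optimal up to the factor $1+10\nu$.

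## 4. Examples

In this section we compare the known methods with the optimum. The examples are worked out analytically, and their $A$-solves are exact.

**Example 1.** *For any fixed real parameters, a convergence factor $\rho$ of (1.2) satisfies $\mathcal N(\rho)\ge\varepsilon\kappa$.*

Take

$$A=Q=I_3,\qquad B=\operatorname{diag}(1,1,\kappa^{-1/2}),\qquad \Phi_Q=\begin{pmatrix}1&-\varepsilon&0\\ \varepsilon&1&0\\0&0&1\end{pmatrix}.$$

Merge the two consecutive relaxations of $x$ in (1.2), and put $c=(1-\omega_1)(1-\omega_2)$ and $h=\tau(1-c)$. The nonzero roots of

$$(\lambda-1)(\lambda-c)+h\zeta\lambda=0\tag{4.1}$$

are eigenvalues of the iteration matrix, for each eigenvalue $\zeta\in\{1\pm i\varepsilon,1/\kappa\}$ of $\Phi_QS$. All of them must have modulus at most $\rho<1$. In particular, $h\ne0$.

For $\zeta=1+i\varepsilon$, let $\lambda$ be a root of larger modulus, so that $|c|\le|\lambda|^2<1$. The function $r-c/r$ is nonnegative and nondecreasing for $r\ge\sqrt{|c|}$. Hence

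$$|h|\varepsilon=|\operatorname{Im}(\lambda+c/\lambda)|\le|\lambda|-c/|\lambda|\le1-c.$$

For $\zeta=1/\kappa$, the two roots satisfy

$$2\mathcal N(\rho)\ge\Big|\frac{1+\lambda_1}{1-\lambda_1}+\frac{1+\lambda_2}{1-\lambda_2}\Big|=\frac{2\kappa(1-c)}{|h|}\ge2\varepsilon\kappa.$$

**Example 2.** *A convergence factor of flexible CG with full orthogonalization has index at least $1+\varepsilon^2(\kappa-1)$.*

In this method, $y_k$ minimizes $\|y-y^*\|_S$ over the span of the vectors $d_j=\Phi_Q(S(y^*-y_j))$, $j<k$. Define $\rho$ by $\mathcal N=\mathcal N(\rho)=1+\varepsilon^2(\kappa-1)$. For any $K$, let $u_0,\dots,u_K$ be the coordinate vectors, and take

$$S=(\rho^{|i-j|})_{i,j=0}^K,\quad A=I,\quad B=S^{1/2},\quad Q^{-1}=S^{-2}+\varepsilon^2S^{-1},\quad x^*=0,\quad y^*=u_0.$$

The symbol of the Toeplitz matrix $S$ is the Poisson kernel, so its eigenvalues lie in $[1/\mathcal N,\mathcal N]$. Since $\mathcal N\le\kappa$, the matrix $Q^{-1}S=S^{-1}+\varepsilon^2I$ has condition number at most

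$$\frac{1+\varepsilon^2\kappa}{1/\mathcal N+\varepsilon^2}\le\kappa.$$

Rescaling $Q^{-1}$ and $\Phi_Q$ by a common factor gives our normalization and changes nothing below.

Let $\Phi_Q$ act as $S^{-2}$ on multiples of the vectors $Su_k$, and exactly on all other vectors. For the argument $Su_k$, the exact result has squared $Q$-norm $1+\varepsilon^2$. The error is $-\varepsilon^2u_k$, and its squared $Q$-norm is at most $\varepsilon^2$ because $Q\le\varepsilon^{-2}S$. Hence (1.3) holds.

We claim that $y^*-y_k=\rho^ku_k$ for $k\le K$. If this holds for all $j<k$, then $d_j=\rho^jS^{-1}u_j$, and $u_k$ is $S$-orthogonal to these vectors. Moreover, $S(u_0-\rho^ku_k)$ vanishes in the positions $k,\dots,K$, so $u_0-\rho^ku_k$ lies in their span. This proves the claim. Thus $E_k\ge\rho^kE_0$ for $k\le K$, and $K$ is arbitrary.

**Example 3.** In Case II of [19, Table 3], the SOR-like method is run with $\omega=1.0000$, and the smallest eigenvalue of $Q^{-1}S$ is $0.5312$. The table lists the spectral radius $0.0061$, and 42 iterations for the tolerance $10^{-12}$. For $\omega=1$ we have $c=0$ and $h=1$ in (4.1). So $1-0.5312=0.4688$ is an eigenvalue already in exact arithmetic. This factor alone corresponds to about 37 iterations, and cancellation is not needed to explain the slow convergence.

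The bounds are collected in Table 1.

**Table 1:** Worst-case index under (1.3).

| Method | Use of $Q$ | Index |
|---|---|---|
| SOR-like, GSOR, SSOR, MSSOR, ISSOR | solves | $\ge\varepsilon\kappa$ |
| Flexible CG | solves | $\ge\varepsilon^2\kappa$ |
| Any linear-span method | solves | $\ge\kappa^\gamma$ |
| Algorithm 1, with $\delta\le\beta/6$ | solves | $\le C(\varepsilon)\kappa^\gamma$ |
| Algorithm 2, under the hypotheses of Theorem 2 | solves and products | $\le(1+10\nu)\sqrt\kappa$ |

## 5. Conclusion

We have found the optimum convergence factor of linear-span methods for (1.1) under the error model (1.3). For every fixed $\varepsilon>0$, the SOR-like and symmetric SOR methods lose their acceleration in the worst case, and so does flexible CG. A symmetric relaxation with memory attains the best possible exponent $\pi/(2\pi-2\arcsin\varepsilon)$, and products with $Q$ restore the exponent $1/2$.

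The upper bounds apply to any rounding errors that satisfy (1.3). The lower bounds concern the worst such errors, and we do not claim that a particular floating point solver produces them. The constant in Theorem 4 has not been optimized, and the practical performance of the two algorithms remains to be tested.

## References

[1] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[2] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[3] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34** (1997), 1072–1092.

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision **40** (2011), 120–145.

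[5] M. T. Darvishi and P. Hessari, *Symmetric SOR method for augmented systems*, Appl. Math. Comput. **183** (2006), 409–415.

[6] M. Eiermann, W. Niethammer and R. S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math. **47** (1985), 505–533.

[7] H. C. Elman and G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal. **31** (1994), 1645–1661.

[8] O. Gannot, *A frequency-domain analysis of inexact gradient methods*, Math. Program. **194** (2022), 975–1016.

[9] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math. **53** (1988), 571–593.

[10] G. H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.

[11] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput. **21** (1999), 1305–1320.

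[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second edition, SIAM, Philadelphia, 2002.

[13] W. Kahan, *Further remarks on reducing truncation errors*, Comm. ACM **8** (1965), 40.

[14] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl. **29** (2007), 1267–1280.

[15] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[16] M. A. Louka and N. M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, arXiv:1502.02280, 2015.

[17] M. S. Lynn, *On the round-off error in the method of successive over-relaxation*, Math. Comp. **18** (1964), 36–49.

[18] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput. **22** (2000), 1444–1460.

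[19] D. K. Salkuyeh, S. Shamsi and A. Sadeghi, *An improved symmetric SOR iterative method for augmented systems*, Tamkang J. Math. **43** (2012), 479–490.

[20] L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. **56** (2014), 385–458.

[21] V. Ugrinovskii, I. R. Petersen and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, Automatica **155** (2023), 111129.

[22] S.-L. Wu, T.-Z. Huang and X.-L. Zhao, *A modified SSOR iterative method for augmented systems*, J. Comput. Appl. Math. **228** (2009), 424–433.

[23] G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Part I*, IEEE Trans. Automat. Control **11** (1966), 228–238.
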